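# Generalized Likelihood Ratio Method over Random Horizons: Sharp Conditions for Differentiability and Unbiased Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a simulation that reads independent inputs $g_i(U_i;\theta)$, whose supports may move with a scalar parameter $\theta$, until a stopping time $N$. It then returns a payoff of absolute value at most $N^\gamma$. The maps $g_i$ come from a finite list of smooth functions with square-integrable scores and regular endpoints. The stopping rule and the payoff are arbitrary measurable functions of the inputs. We determine exactly which tail bounds $\mathbb P_\theta(N\ge n)\le p(n)$ force the expected payoff to be differentiable for almost every $\theta$. The condition is $\sum_n n^\gamma p(n)<\infty$ for $\gamma<1$, and $\sum_n n^{\gamma-1}\sqrt{p(n)}<\infty$ for $\gamma\ge1$. Under it, the generalized likelihood ratio (GLR) series gives the derivative almost everywhere. When it fails, inputs uniform on $(\theta,\theta+1)$ can already produce a nowhere differentiable expectation. Under the same condition we construct an estimator that is unbiased for almost every $\theta$ and whose expected work is at most that of four ordinary runs. If the scores grow at most polylogarithmically and $p(n)=O(n^{-\alpha})$ with $\alpha>2\gamma+2$, its variance is finite for almost every $\theta$. For $\alpha<2\gamma+2$, no black-box method attains the square-root rate uniformly over the models.

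*Key words:* simulation; stochastic derivative estimation; stopping time; regenerative process; parameter-dependent support; generalized likelihood ratio method.

## 1. Introduction

Run lengths of control charts, costs until failure, and steady-state averages of regenerative systems are all computed from simulations of random length. When the support of the inputs is fixed, their derivatives can be estimated by the likelihood ratio (LR) method. Its justification for stopping times goes back to sequential analysis (Wolfowitz, 1947), and it was developed for simulation by Glynn (1990) and Glynn and L'Ecuyer (1995). Rhee and Glynn (2023) give Lyapunov conditions for differentiability in this absolutely continuous setting.

Measure-valued differentiation expresses the derivative through perturbed paths, called *phantoms*. It controls them by assumptions on the transition kernel, such as weighted-norm bounds and drift inequalities (Pflug, 1996; Heidergott and Vázquez-Abad, 2006; Heidergott et al., 2006). Heidergott and Peng (2023) give sufficient conditions when the stopping set also depends on the parameter.

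The GLR method of Peng et al. (2018) allows arbitrary discontinuities in the sample performance. Peng et al. (2020) extend it to uniform random numbers as inputs. Their estimator contains surface terms, in which one random number is set to $0$ or $1$; Ren and Fu (2024) relate such terms to the Leibniz rule. Section 4.2 of Peng et al. (2020) treats stopping times by expanding the expectation over the values of $N$, differentiating term by term, and randomizing the resulting series. It gives no condition for this interchange, and none for finite variance.

The obstacle is that a surface term is an expectation over paths of probability zero. The behavior of the actual simulation seems to say nothing about them, and a phantom may never stop. We show that, for almost every parameter value, the tail of the actual run length does control the phantoms. We also find exactly how light this tail must be. No continuity, monotonicity, or drift condition is placed on the dynamics.

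Table 1 gives the answer for power tails. Its last row departs from the rule that differentiation costs one more moment than the expectation itself. For payoffs that grow faster than the run length, the number of moments doubles. At $\gamma=1$, which covers average run lengths and regenerative cycles with bounded rewards, the exact condition is $\sum_n\sqrt{p(n)}<\infty$. Finite variance of the cycle length does not ensure that a steady-state average is differentiable at even one point.

| Inputs | Critical exponent |
|---|---|
| No surface terms, score of polylogarithmic growth | $\gamma+1/2$ |
| Surface terms of one sign, bounded score | $\gamma+1$ |
| General case, including $\mathcal U(\theta,\theta+1)$ | $\max(\gamma+1,\,2\gamma)$ |

**Table 1.** For $|\varphi|\le N^\gamma$ and $p(n)=O(n^{-\alpha})$, differentiability almost everywhere is guaranteed exactly when $\alpha$ exceeds the critical exponent.

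The proof rests on a trace inequality, which bounds the phantoms by the square root of the actual tail. The square root comes from paths with two inputs near opposite endpoints. This suggests a new estimator, which puts one random number on the boundary and oversamples a second one near the boundary. It reaches the best possible tail exponent for estimation at the square-root rate.

Section 2 describes the model. Section 3 contains the results, and Section 4 applies them. Section 5 concludes, and Appendix A gives the proofs.

## 2. Problem Formulation

Let $\Theta$ be an open interval. Let $U_1,U_2,\dots$ be independent $\mathcal U(0,1)$ variables, and let $\xi$ be an independent random element that holds all randomness unaffected by $\theta$. The inputs are

$$Z_i=g_i(U_i;\theta),\qquad i=1,2,\dots,$$

where the $g_i$ belong to a fixed finite list of functions. We write $\mathbb P_\theta$ for the resulting law.

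A *model* is a pair $(N,\varphi)$ of Borel functions of $(\xi,z_1,z_2,\dots)$ that do not depend on $\theta$. Here $N\ge1$ is a stopping time, and on $\{N=n\}$ the payoff $\varphi$ depends only on $(\xi,z_1,\dots,z_n)$. We set $\varphi=0$ on $\{N=\infty\}$. The object of study is the derivative of

$$J(\theta):=\mathbb E_\theta[\varphi].$$

All that we assume about the model is that, for some $\gamma\ge0$ and a nonincreasing sequence $p$ with $p(1)=1$,

$$|\varphi|\le N^\gamma,\qquad \sup_{\theta\in\Theta}\mathbb P_\theta(N\ge n)\le p(n),\quad n\ge1. \tag{1}$$

For $\gamma>0$, any payoff can be put in this form by appending idle steps until $N\ge|\varphi|^{1/\gamma}$. If the past decides which type of input is needed next, one can draw an input of every type at each step and ignore the unused ones.

**Example 1 (Markov chains).** Let $X_i=\kappa(X_{i-1},Z_i)$ for a measurable $\kappa$, let $N$ be the hitting time of a measurable set, and let $\varphi=\varphi_N(X_1,\dots,X_N)$. This is the stopping time problem of Peng et al. (2020). A probability corresponds to $\gamma=0$, and the mean hitting time to $\gamma=1$.

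**Example 2 (Queues).** Let $Z_i$ be the service requirement of customer $i$, and let $N$ count the customers in a regenerative cycle. The service discipline is arbitrary. The number of lost customers corresponds to $\gamma=1$. The sum of the queue lengths seen by arrivals corresponds to $\gamma=2$.

## 3. A Generalized Likelihood Ratio Method for Random Horizons

### 3.1. General Theory

The GLR weight functions are

$$r_i(u;\theta):=\frac{\partial_\theta g_i(u;\theta)}{\partial_u g_i(u;\theta)},\qquad d_i(u;\theta):=-\partial_u r_i(u;\theta).$$

We call $d_i$ the score, and we abbreviate $d_i(U_i;\theta)$ to $d_i$. Put $\delta(u):=\min(u,1-u)$. The following conditions concern only the input functions.

**(A.1)** Each $g_i$ is $C^2$ on $(0,1)\times\Theta$, with $\partial_ug_i>0$ and $\sup_\theta\int_0^1d_i(u;\theta)^2du<\infty$.

**(A.2)** Each end $b\in\{0,1\}$ of each $g_i$ is of one of two kinds.

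- It is *passive* if $r_i(u;\theta)\to0$ as $u\to b$, for every $\theta$.
- It is *moving* if $g_i$ extends to a $C^2$ function near $\{b\}\times\Theta$, with $\partial_ug_i>0$ and $\partial_\theta g_i\ne0$ on $\{b\}\times\Theta$.

**(A.3)** There are constants $C,K\ge0$ with $|d_i(u;\theta)|\le C\log^K(1/\delta(u))$ for all $i,u,\theta$.

**Remark 1.** The main differentiability theorem uses only (A.1) and (A.2). On a small enough $\Theta$, all three conditions hold for the following families:

- uniform laws whose $C^2$ endpoints are constant or have nonzero derivative;
- shifted exponential laws and Pareto laws with a scale parameter;
- normal location and exponential scale families, whose ends are passive.

Set $c_{i,1}(\theta):=r_i(1^-;\theta)$ and $c_{i,0}(\theta):=-r_i(0^+;\theta)$. For a moving end $b$, the *phantom law* $\mathbb P^{i,b}_\theta$ is obtained from $\mathbb P_\theta$ by setting $U_i=b$. Sums over $b$ run over the moving ends of $g_i$. For a compact interval $T\subset\Theta$, define

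$$\nu_i(A):=\sum_b\int_T\mathbb P^{i,b}_\theta(A)\,d\theta,\qquad m(n):=\sum_{i\le n}\nu_i(N\ge n),\qquad S(n):=\sum_{k\le n}\sqrt{p(k)}.$$

Thus $m(n)$ is the total mass of the phantoms that reach step $n$.

**Proposition 1 (Trace inequality).** *Under (A.1) and (A.2), there is a constant $C$, depending only on the input functions and $T$, such that every model satisfying (1) has*

$$m(n)\le C\sqrt{p(n)}\,S(n),\qquad n\ge1. \tag{2}$$

The relevant tail condition is

$$\sum_n n^\gamma p(n)<\infty\quad\text{if }0\le\gamma<1,\qquad\qquad \sum_n n^{\gamma-1}\sqrt{p(n)}<\infty\quad\text{if }\gamma\ge1. \tag{3}$$

**Theorem 1.** *Assume (A.1), (A.2), (1) and (3). Then $J$ is locally absolutely continuous on $\Theta$. For almost every $\theta$, all phantoms stop almost surely and*

$$J'(\theta)=\mathbb E_\theta\Big[\varphi\sum_{i\le N}d_i\Big]+\sum_{i\ge1}\sum_b c_{i,b}(\theta)\,\mathbb E^{i,b}_\theta[\varphi;\,N\ge i]. \tag{4}$$

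*The right-hand side, with $\varphi$, $d_i$ and $c_{i,b}$ replaced by their absolute values, is locally integrable in $\theta$.*

**Theorem 2.** *Let $p$ be nonincreasing, with $p(1)=p(2)=1$ and $p(n)\to0$. If $\gamma>0$, assume also that $\sum_nn^{\gamma-1}p(n)<\infty$, so that $J$ is finite. If (3) fails, then there is a model with inputs $Z_i=\theta+U_i$, satisfying (1) on $\Theta=\mathbb R$, for which $J$ is continuous and nowhere differentiable. For $\gamma\ge1$, one can take $\varphi=N^\gamma$.*

**Remark 2.** Grouping (4) by the value of $N$ gives the series of Peng et al. (2020). Theorem 1 therefore justifies that series for almost every $\theta$, and Theorem 2 shows that no weaker tail bound would do.

The exceptional set cannot be removed. For $Z_1=\theta+U_1$, $N=1$ and $\varphi=\mathbf 1\{Z_1>1\}$, the function $J$ has a kink at $0$. Also, changing a model on the null event $\{Z_1\in\mathbb Q\}$ leaves $J$ unchanged, but can change the surface terms at every rational $\theta$.

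**Remark 3.** The square root in (3) has a simple source. For $Z_i=\theta+U_i$, the event $\{Z_2-Z_1>1-\varepsilon\}$ has probability $\varepsilon^2/2$. Under the phantom law with $U_1=0$, it has probability $\varepsilon$. A stopping rule can observe this event without knowing $\theta$ and respond with a long run. Proposition 1 bounds the total effect of all such responses.

### 3.2. Nested and Fixed Supports

The doubling of moments requires a support that gains points at one end and loses points at another. The next result gives the first two rows of Table 1.

**Proposition 2.** *Assume (A.1), (A.2) and (1).*

*(a) Suppose that the scores are bounded and all nonzero $c_{i,b}$ have the same sign. For every $\gamma\ge0$, the conclusions of Theorem 1 hold if $\sum_nn^\gamma p(n)<\infty$. If this series diverges and $p$ is as in Theorem 2, some model with shifted exponential inputs has a nowhere differentiable $J$.*

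*(b) Suppose that all ends are passive and (A.3) holds. If $p(n)=O(n^{-\alpha})$ with $\alpha>\gamma+1/2$, then $J$ is locally absolutely continuous and (4) holds almost everywhere. For $\alpha=\gamma+1/2$, some model with normal inputs has a nowhere differentiable $J$.*

### 3.3. A Two-Run Estimator

The first term of (4) is estimated from one ordinary run. For the second, define a probability mass function on $k\ge0$ and a density on $(0,1)$ by

$$\pi_k:=\frac4{(k+1)(k+2)(k+3)},\qquad \omega(u):=\frac{\log2}{2\,\delta(u)\log^2\delta(u)}.$$

The second run is independent of the first and proceeds as follows.

1. Draw $k$ from $\pi$ and put $H=2^k$. Draw $I$ and $I'$ uniformly from $\{1,\dots,H\}$ and $b$ uniformly from $\{0,1\}$, independently. If the end $b$ of $g_I$ is passive, return $R=0$.
2. Set $U_I=b$. If $I'\ne I$, draw $U_{I'}$ from $\omega$. Generate all other randomness as usual, and run the model for at most $H$ inputs.
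3. If $H/2<N\le H$ and $I\le N$, return
$$R=\frac{2H\,c_{I,b}(\theta)\,\varphi}{\pi_k\,Q},\qquad Q:=\frac1H\Big(H-N+1+\sum_{j\le N,\ j\ne I}\omega(U_j)\Big).$$
Otherwise, return $R=0$.

The estimator is

$$G:=\varphi\sum_{i\le N}d_i+R,$$

where the first term comes from the ordinary run. It uses no knowledge of $p$ or $\gamma$.

Randomizing over levels follows McLeish (2011) and Rhee and Glynn (2015), and Peng et al. (2020) already randomize the horizon. The weight $Q$ is the usual likelihood ratio for a mixture (Veach and Guibas, 1995; Owen and Zhou, 2000). The new elements are the second perturbed input and the use of one horizon $H$ both to place the perturbations and to cap the work.

**Theorem 3.** *Assume (A.1), (A.2), (1) and (3).*

*(a) For almost every $\theta$, $G$ is integrable and $\mathbb E[G]=J'(\theta)$.*

*(b) For every $\theta$, the expected number of inputs read by the two runs is at most $4\,\mathbb E_\theta[N]$.*

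*(c) If (A.3) also holds and $p(n)=O(n^{-\alpha})$ with $\alpha>2\gamma+2$, then $\int_T\mathbb E[G^2]\,d\theta\le C$ for every compact interval $T\subset\Theta$. The constant depends only on the input functions, $T$, $\gamma$ and $p$.*

In case (c), the average of $B$ copies of $G$ obeys a central limit theorem for almost every $\theta$. Its mean absolute error, integrated over $T$, is $O(B^{-1/2})$ uniformly over the models. The exponent $2\gamma+2$ cannot be lowered by any black-box method.

**Theorem 4.** *Let $\max(\gamma+1,2\gamma)<\alpha<2\gamma+2$. Consider the models with $Z_i=\theta+U_i$ and $\xi\sim\mathcal U(0,1)$ that satisfy (1) with $p(n)=n^{-\alpha}$. Suppose an algorithm, given $\theta$, evaluates $(N,\varphi)$ at no more than $B\ge2^\alpha$ points $(\xi,z)$ and returns $\widehat D(\theta)$. The points may be chosen adaptively and at random. Then for some model in the class,*

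$$\int_0^1\mathbb E\big|\widehat D(\theta)-J'(\theta)\big|\,d\theta\ \ge\ c\,B^{-1+(\gamma+1)/\alpha},$$

*where $c>0$ depends only on $\alpha$ and $\gamma$. This bound is of larger order than $B^{-1/2}$.*

**Remark 4.** The second perturbed input has a real effect. Let $Z_i=\theta+U_i$ and $\varphi=N^\gamma$, where

$$N=2+\#\{n\ge3:\ 0<1-Z_2+Z_1<n^{-\alpha/2}\}.$$

For $n\ge3$, we have $\mathbb P_\theta(N\ge n)=n^{-\alpha}/2$, but $\mathbb P_\theta^{1,0}(N\ge n)=n^{-\alpha/2}$. If $\gamma>1$ and $2\gamma+2<\alpha\le4\gamma$, the plain surface evaluation at $U_1=0$ has infinite variance for every $\theta$. Theorem 3(c) still applies to $G$.

## 4. Applications

### 4.1. Steady-State Averages

Suppose that a regenerative cycle reads $N$ inputs, earns a reward $\varphi$, and has length $\ell>0$. The long-run average reward is $A(\theta)=\mathbb E_\theta[\varphi]/\mathbb E_\theta[\ell]$.

**Corollary 1.** *Assume (A.1) and (A.2). Suppose that $(N,\varphi)$ and $(N,\ell)$ satisfy (1), up to constant factors in the payoffs, and that (3) holds. Then $A$ is locally absolutely continuous. Under the additional assumptions of Theorem 3(c), substituting sample means into the quotient rule estimates $A'(\theta)$ with a central limit theorem at rate $B^{-1/2}$, for almost every $\theta$.*

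This follows from Theorems 1 and 3 and the delta method, since the denominator is continuous and positive.

For the converse, apply Theorem 2 with $\gamma=1$ and $p(n)=(n\log n)^{-2}$ for $n\ge3$, and restart the model whenever it stops. The cycle lengths have second moments bounded uniformly in $\theta$. Yet the long-run frequency of regenerations, $1/\mathbb E_\theta[N]$, is nowhere differentiable.

### 4.2. Control Charts

Consider any chart applied to uniform samples with mean shift $\theta$, including charts with discontinuous or adaptive updates. Its average run length is differentiable for almost every shift if $\sum_n\sqrt{p(n)}<\infty$. The derivative has an unbiased finite-variance estimator for almost every shift if $p(n)=O(n^{-\alpha})$ for some $\alpha>4$. Both conditions involve only the run length of the chart in actual operation.

The results also apply to the exponentially weighted moving average chart of Peng et al. (2020, Section 5.3). There $\theta$ is the upper control limit, the lower limit is $-1$, and the samples are uniform on $[-1,1]$ before the change and on $[0,2]$ after it.

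After their rescaling, the two input types have the form $(a_0+a_1u)/(\theta+1)$. They satisfy (A.1)–(A.3) when the closure of $\Theta$ lies in $(-1,2)$. After the change, a fixed number of consecutive samples close to $2$ forces an alarm from any state. Hence $p$ can be taken geometric if the change time has an exponential tail. Theorem 3 then covers both the numerator and the denominator of their average cost.

## 5. Conclusions

For smooth input maps with moving endpoints, condition (3) is the exact tail requirement for almost-everywhere differentiability over a random horizon. It requires nothing of the dynamics and justifies the GLR series. It also yields an unbiased estimator whose expected work is within a factor of four of the simulation itself. With scores of polylogarithmic growth, the critical tail exponent for estimation at the square-root rate is $2\gamma+2$.

We have not settled the boundary case $\alpha=2\gamma+2$ or the optimal rate below it. The variance bound concerns finiteness and rates, and we have not studied the estimator numerically.

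## Appendix A: Theoretical Supplements

Constants $C$ may change from line to line and never depend on the model. Let $f_i(\cdot;\theta)$ be the density of $Z_i$. The notation $\mathbb E_\theta[\,\cdot\mid Z_i=z]$ means that $Z_i$ is set equal to $z$, while the other inputs keep their laws.

On compact parameter intervals, each $r_i$ is bounded, because $r_i(u;\theta)=r_i(0^+;\theta)-\int_0^ud_i(v;\theta)\,dv$. At a moving end, $c_{i,b}$ has constant sign and is bounded away from zero on such intervals.

We will repeatedly use the fact that $\{N\ge i\}$ is independent of $Z_i$. Together with the Cauchy–Schwarz inequality, it gives

$$\nu_i(N\ge i)\le Cp(i),\qquad \mathbb E_\theta[|d_i|;N\ge i]\le Cp(i),\qquad \mathbb E_\theta[|d_i|;N\ge n]\le C\sqrt{p(i)p(n)}\quad(i\le n). \tag{5}$$

### Two Lemmas on the Inputs

The first lemma is the finite-horizon formula of Peng et al. (2020), in an integrated form that holds for all bounded Borel functions.

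**Lemma 1.** *For bounded Borel $\psi(\xi,z_1,\dots,z_n)$ and $\theta_1<\theta_2$ in $\Theta$,*

$$\mathbb E_{\theta_2}[\psi]-\mathbb E_{\theta_1}[\psi]=\int_{\theta_1}^{\theta_2}\sum_{i\le n}\Big(\sum_bc_{i,b}(\theta)\,\mathbb E^{i,b}_\theta[\psi]+\mathbb E_\theta[\psi\,d_i]\Big)d\theta. \tag{6}$$

*Proof.* First let $\psi$ be a bounded $C^1$ function of the single input $z_i$. Then $\partial_\theta[\psi(g_i)]=r_i\,\partial_u[\psi(g_i)]$. Integrate by parts over $u\in[\eta,1-\eta]$, integrate over $\theta$, and let $\eta\to0$. Dominated convergence and (A.2) give (6). Both sides are integrals of $\psi$ against finite signed measures, so the identity extends to bounded Borel functions of $z_i$.

The product rule for absolutely continuous functions now gives (6) for $\psi=\psi_0(\xi)\prod_i\psi_i(z_i)$. Both sides are again given by finite signed measures. These agree on rectangles, so they agree everywhere. ∎

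In particular, the law of each $Z_i$ is locally Lipschitz in $\theta$ in total variation.

**Lemma 2.** *For a compact interval $T\subset\Theta$, there are $\varepsilon_0,C_0,C>0$ with the following property. Define the layers*

$$\Lambda_i(\theta,\varepsilon):=\{g_i(u;\theta):0<\delta(u)\le C_0\varepsilon\}.$$

*Let $b$ be a moving end of $g_i$, and let $\tau$ be the sign of $c_{i,b}$. Let $0<\varepsilon\le\varepsilon_0$, and let $T_0$ be an interval whose $\varepsilon$-neighborhood lies in $T$. Then, for every jointly Borel family $\psi_\theta(\xi,z)\ge0$,*

$$\int_{T_0}\frac1\varepsilon\int_0^\varepsilon\mathbb E_{\theta+\tau s}\big[\psi_{\theta+\tau s}\mid Z_i=g_i(b;\theta)\big]\,ds\,d\theta\ \le\ \frac C\varepsilon\int_T\mathbb E_{\theta'}\big[\psi_{\theta'};\,Z_i\in\Lambda_i(\theta',\varepsilon)\big]\,d\theta'. \tag{7}$$

*Proof.* Substitute $\theta'=\theta+\tau s$ and enlarge the range of $\theta'$ to $T$. For fixed $\theta'$, define $u(s)$ by

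$$g_i(u(s);\theta')=g_i(b;\theta'-\tau s).$$

Then $u(0)=b$ and $u'(0)=-\tau r_i(b;\theta')$. By the choice of $\tau$, this derivative points into $(0,1)$. By (A.2) and compactness, we can choose $\varepsilon_0$ and $C_0$ so that $u$ is monotone and $1/C_0\le|u'(s)|\le C_0$ for $s\le\varepsilon_0$, uniformly in $\theta'\in T$. Changing variables from $s$ to $u$ proves (7). ∎

### Proof of Proposition 1

Put

$$W(n):=\sum_{k\le n}m(k)+S(n)^2,$$

which is finite and nondecreasing. We first prove that

$$m(n)\le \frac{C\,p(n)}\varepsilon+C\varepsilon W(n),\qquad0<\varepsilon\le\varepsilon_0. \tag{8}$$

Let $T_0$ be $T$ with an interval of length $\varepsilon$ removed at each end. Since $\mathbb P^{i,b}_\theta(N\ge n)\le p(i)$ for $i\le n$, the parameters in $T\setminus T_0$ contribute at most $4\varepsilon\sum_{i\le n}p(i)\le4\varepsilon W(n)$ to $m(n)$.

Now fix $i\le n$, a moving end $b$ with sign $\tau$, $\theta\in T_0$, and $s\in(0,\varepsilon)$. Write $\theta'=\theta+\tau s$. We move the other inputs from parameter $\theta$ to $\theta'$, treating the later and the earlier inputs separately.

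*Step 1: inputs after $i$.* For $i<j\le n$, let

$$\rho_j:=\min\Big\{1,\frac{f_j(Z_j;\theta')}{f_j(Z_j;\theta)}\Big\}\,\mathbf 1\{Z_j\notin\Lambda_j(\theta',\varepsilon)\}.$$

The expectation $\mathbb E_\theta[1-\rho_j]$ is at most the total variation distance between the two laws of $Z_j$ plus $\mathbb P_{\theta'}(Z_j\in\Lambda_j(\theta',\varepsilon))$. It is therefore at most $C\varepsilon$.

We have $1-\prod_j\rho_j\le\sum_j(1-\rho_j)$. The event $\{N\ge n\}$ is contained in $\{N\ge j\}$, which is independent of $Z_j$. Hence

$$\mathbb P^{i,b}_\theta(N\ge n)\le\mathbb E^{i,b}_\theta\Big[\mathbf 1\{N\ge n\}\prod_{i<j\le n}\rho_j\Big]+C\varepsilon\sum_{i<j\le n}\mathbb P^{i,b}_\theta(N\ge j). \tag{9}$$

After integrating over $\theta$ and summing over $i$ and $b$, the last term contributes at most $C\varepsilon\sum_{j\le n}m(j)$.

*Step 2: inputs before $i$.* Integrating out $Z_{i+1},\dots,Z_n$ writes the first term on the right of (9) as $\mathbb E_\theta[\phi]$. Here $\phi$ is a function of $(\xi,z_1,\dots,z_{i-1})$ with $0\le\phi\le\mathbf 1\{N\ge i\}$. It depends on $\theta$ and $\theta'$, which we hold fixed. Applying (6) to this fixed function gives

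$$\mathbb E_\theta[\phi]\le\mathbb E_{\theta'}[\phi]+\int_{\theta-\varepsilon}^{\theta+\varepsilon}v_i(t)\,dt,$$

where

$$v_i(t):=\sum_{j<i}\Big(C\sum_{b'}\mathbb P^{j,b'}_t(N\ge i)+\mathbb E_t[|d_j|;N\ge i]\Big).$$

By (5), $\int_Tv_i\le Cm(i)+C\sqrt{p(i)}\,S(i)$. After integrating over $\theta\in T_0$ and summing over $i$ and $b$, the terms involving $v_i$ contribute at most $C\varepsilon W(n)$.

*Step 3: the input at $i$.* Let $\psi_{\theta'}$ be the indicator of the event

$$\{N\ge n\}\cap\{Z_j\notin\Lambda_j(\theta',\varepsilon)\text{ for all }i<j\le n\}.$$

The definition of $\rho_j$ gives

$$\mathbb E_{\theta'}[\phi]\le\mathbb E_{\theta'}\big[\psi_{\theta'}\mid Z_i=g_i(b;\theta)\big].$$

Average over $s$, integrate over $\theta$, and apply Lemma 2. The result is at most

$$\frac C\varepsilon\int_T\mathbb P_{\theta'}\big(N\ge n,\ i\text{ is the last index }j\le n\text{ with }Z_j\in\Lambda_j(\theta',\varepsilon)\big)\,d\theta'.$$

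These events are disjoint for different $i$. Summing over $i$ and $b$ therefore gives at most $Cp(n)/\varepsilon$. This proves (8).

*Step 4: solving the inequality.* Since $W(n)\ge1$, we may take $\varepsilon=\varepsilon_0\sqrt{p(n)/W(n)}$ in (8). If $p(n)=0$, we let $\varepsilon\to0$ instead. In both cases,

$$m(n)\le C\sqrt{p(n)W(n)}.$$

Summing this bound and using the monotonicity of $W$ gives

$$W(n)\le CS(n)\sqrt{W(n)}+S(n)^2.$$

Thus $W(n)\le CS(n)^2$, and (2) follows. ∎

### Proof of Theorem 1

Let $\Delta_n:=n^\gamma-(n-1)^\gamma$ for $n\ge2$.*The two series.* We first show that (3) implies

$$\sum_nn^\gamma p(n)<\infty\qquad\text{and}\qquad\sum_{n\ge2}\Delta_n\sqrt{p(n)}\,S(n)<\infty. \tag{10}$$

If $\gamma\ge1$, then $S$ is bounded and $\Delta_n\le\gamma n^{\gamma-1}$, so the second series converges. The first converges because $n\sqrt{p(n)}\le S(n)$.

If $\gamma<1$, the first series converges by assumption, and $\Delta_n\le n^{\gamma-1}$. Choose $\beta\in(\gamma,1)$. Then

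$$\sqrt{p(k)p(n)}\le(k/n)^\beta p(k)+(n/k)^\beta p(n).$$

The second series is therefore at most

$$\sum_kk^\beta p(k)\sum_{n\ge k}n^{\gamma-1-\beta}+\sum_nn^{\gamma-1+\beta}p(n)\sum_{k\le n}k^{-\beta}\ \le\ C\sum_nn^\gamma p(n).$$

*Termination of the phantoms.* By (10), $J$ is finite and $\sum_np(n)<\infty$. Since $p$ is monotone, $np(n)\to0$. Proposition 1 and the Cauchy–Schwarz inequality give

$$m(n)\le C\Big(np(n)\sum_kp(k)\Big)^{1/2}\to0.$$

Hence $\nu_i(N=\infty)=0$ for every $i$.

*Absolute convergence.* On $\{i\le N<\infty\}$, we have

$$N^\gamma=i^\gamma+\sum_{n>i}\Delta_n\mathbf 1\{N\ge n\}.$$

Using (2), (5) and (10),

$$\sum_i\nu_i\big[|\varphi|;N\ge i\big]+\int_T\mathbb E_\theta\Big[|\varphi|\sum_{i\le N}|d_i|\Big]d\theta\ \le\ C\sum_ii^\gamma p(i)+C\sum_{n\ge2}\Delta_n\sqrt{p(n)}\,S(n)<\infty. \tag{11}$$

*The derivative.* Apply (6) to the bounded function $\varphi\mathbf 1\{N=n\}$ and sum over $n$. By (11) and Fubini's theorem, for $\theta_1<\theta_2$ in $T$, the increment $J(\theta_2)-J(\theta_1)$ is the integral of the right-hand side of (4). Since $T$ is arbitrary, the theorem follows. ∎

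### Proof of Theorem 2

We use a lacunary construction of the classical Weierstrass type. Call $a:[0,\infty)\to[0,\infty)$ a *profile* if it is nonincreasing, Lipschitz and integrable, with $a(0)>0$. Define

$$w^\eta(x):=\mathbf 1\{\lfloor x/\eta\rfloor\text{ is even}\},\qquad A^\eta(\theta):=\int_0^\infty w^\eta(\theta+x)\,a(x)\,dx.$$

**Lemma 3.** *(a) The function $A^\eta$ is Lipschitz with constant $a(0)$, and it converges uniformly to a constant as $\eta\to0$. For small $\eta$, on each interval $(l\eta,(l+1)\eta)$ with $l\in\mathbb Z$, its derivative has constant sign and absolute value at least $a(0)/4$.*

*(b) Let $a_1,a_2,\dots$ be profiles such that*

$$\sum_j\int a_j<\infty,\qquad a_j(0)\ge20\Big(1+\sum_{l<j}a_l(0)\Big). \tag{12}$$

*Then there are $\eta_j>0$ such that the sum $\sum_jA_j^{\eta_j}$ of the corresponding functions is continuous and nowhere differentiable.*

*Proof.* For almost every $\theta$,

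$$(A^\eta)'(\theta)=-a(0)\,w^\eta(\theta)+\int_0^\infty w^\eta(\theta+x)\,|a'(x)|\,dx,$$

and $\int|a'|=a(0)$. For any integrable $q$, we have $\int w^\eta(\theta+x)q(x)\,dx\to\frac12\int q$ uniformly in $\theta$, as one sees by approximating $q$ with step functions. Applying this to $a$ and to $|a'|$ proves (a).

For (b), choose $\eta_j\le2^{-j}$ inductively so that the derivative bound in (a) holds and, for $j\ge2$, the oscillation of $A_j^{\eta_j}$ over $\mathbb R$ is at most $2^{-j}\min_{l<j}\eta_l$. The series converges uniformly by (12), so its sum is continuous.

Given $\theta$, take a closed interval of the grid $\eta_j\mathbb Z$ that contains it. The difference quotient of the sum across this interval has absolute value at least

$$\frac{a_j(0)}4-\sum_{l<j}a_l(0)-1\ \ge\ \frac{a_j(0)}5\ \to\ \infty.$$

If the sum were differentiable at $\theta$, these quotients would converge to its derivative. ∎

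*Case $0\le\gamma<1$.* Let $\xi=L$ be an integer with $\mathbb P(L\ge n)=p(n)$. Then $L\ge2$, $\mathbb E[L^\gamma]<\infty$, and $\mathbb E[L^{\gamma+1}]=\infty$. We can therefore split $\{2,3,\dots\}$ into consecutive finite blocks $B_j$ so that the profiles

$$a_j(x):=\sum_{k\in B_j}\mathbb P(L=k)\,k^{\gamma+1}(1-x)_+^{k-1}$$

satisfy (12). Take $\eta_j$ from Lemma 3, and define

$$N=L,\qquad\varphi=L^\gamma\,w^{\eta_j}\Big(\min_{i\le L}Z_i\Big)\quad\text{when }L\in B_j.$$

The variable $\min_{i\le k}Z_i-\theta$ has density $k(1-x)_+^{k-1}$ on $x>0$. Hence $J=\sum_jA_j^{\eta_j}$, and Lemma 3 applies.

*Case $\gamma\ge1$.* Let $D:=1-Z_2+Z_1$. On $\{D<1\}$, the pair $(Z_1-\theta,D)$ has density $1$ on the triangle $\{0<x<s<1\}$. For $0<s\le1$, define

$$h(s):=2+\#\{n\ge3:\ s<\sqrt{p(n)}\},$$

$$q(s):=h(s)^\gamma-2^\gamma=\sum_{n\ge3}\Delta_n\mathbf 1\{s<\sqrt{p(n)}\}.$$

The function $q$ is bounded on every interval $[s,1]$ with $s>0$. The hypotheses give

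$$\int_0^1q(s)\,ds=\sum_{n\ge3}\Delta_n\sqrt{p(n)}=\infty,\qquad\int_0^1s\,q(s)\,ds=\frac12\sum_{n\ge3}\Delta_np(n)<\infty.$$

We can therefore choose $1=s_1>s_2>\cdots\to0$ so that the profiles

$$a_j(x):=\int_{s_{j+1}}^{s_j}q(s)\,\mathbf 1\{s>x\}\,ds$$

satisfy (12). Take $\eta_j$ from Lemma 3.

Set $N=h(D)$ if, for some $j$, we have $D\in(s_{j+1},s_j]$ and $w^{\eta_j}(Z_1)=1$. Otherwise, set $N=2$. This is a stopping time, because $N\ge2$ and $N$ is determined by the first two inputs. For $n\ge3$,

$$\mathbb P_\theta(N\ge n)\le\mathbb P_\theta\big(D<\sqrt{p(n)}\big)=p(n)/2.$$

Finally, $\mathbb E_\theta[N^\gamma]=2^\gamma+\sum_jA_j^{\eta_j}(\theta)$, which is continuous and nowhere differentiable. ∎

### Proof of Proposition 2

(a) Apply (6) on $T$ to $\psi=\mathbf 1\{N\ge n\}$. The left-hand side has absolute value at most $p(n)$, and the score terms total at most $Cnp(n)$ in absolute value. The surface terms all have the same sign, and their weights are bounded away from zero. Hence $m(n)\le Cnp(n)$.

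The proof of Theorem 1 now applies with $np(n)$ in place of $\sqrt{p(n)}\,S(n)$. The bound in (11) becomes $C\sum_nn^\gamma p(n)$.

For the converse, repeat the first case of the proof of Theorem 2 with $Z_i=\theta-\log(1-U_i)$, replacing $(1-x)_+^{k-1}$ by $e^{-kx}$. That construction does not use $\gamma<1$.

(b) Here the $d_i$ are independent and centered, and their moments of each order are uniformly bounded. For every $a\ge2$, the Doob and Marcinkiewicz–Zygmund inequalities give

$$\Big\|\max_{n\le H}\Big|\sum_{i\le n}d_i\Big|\Big\|_a\le C_a\sqrt H.$$

Splitting $N$ into dyadic ranges and applying Hölder's inequality,

$$\mathbb E_\theta\Big|\varphi\sum_{i\le N}d_i\Big|\le C\sum_k2^{k(\gamma+1/2)}\,2^{-k\alpha(1-1/a)}.$$

This is finite for large $a$, uniformly in $\theta$. We may therefore sum (6), applied to $\varphi\mathbf 1\{N=n\}$, over $n$.

For the converse, let the $Z_i$ be normal with mean $\theta$ and variance one. Let $\xi$ select $N=4^j$ with probability $c\,4^{-j(\gamma+1/2)}$, $j\ge0$, and put

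$$\varphi=N^\gamma\cos\Big(N^{-1/2}\sum_{i\le N}Z_i\Big).$$

Then $J(\theta)=c\,e^{-1/2}\sum_j2^{-j}\cos(2^j\theta)$. Hardy (1916) proved that $\sum_ja^j\cos(b^j\theta)$ has no finite derivative at any point when $0<a<1$ and $ab\ge1$. This applies with $a=1/2$ and $b=2$. ∎

### Proof of Theorem 3

(a) Condition on $H$, $I=i$ and $b$. Relative to $\mathbb P^{i,b}_\theta$, the law of the second run has density

$$\frac1H\Big(1+\sum_{j\le H,\ j\ne i}\omega(U_j)\Big).$$

On $\{N=n\}$ with $i\le n\le H$, integrating out the unread inputs turns this density into $Q$. Writing $E_k:=\{H/2<N\le H\}$ for $H=2^k$, we obtain

$$\mathbb E[R]=\sum_k\sum_{i\le H}\sum_bc_{i,b}(\theta)\,\mathbb E^{i,b}_\theta[\varphi;\,E_k,\,N\ge i].$$

The same calculation with absolute values, together with (11), shows integrability for almost every $\theta$. The events $E_k$ partition $\{N<\infty\}$, so this sum is the surface part of (4).

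(b) Condition on $H$. Couple the second run with an unperturbed run of length $N_0$, using the same randomness except at positions $I$ and $I'$. If $N_0<\min(I,I')$, the second run reads at most $N_0$ inputs. Otherwise, it reads at most $H$. Moreover,

$$\mathbb P\big(N_0\ge\min(I,I')\big)\le\frac2H\sum_{i\le H}\mathbb P_\theta(N\ge i)\le\frac{2\,\mathbb E_\theta[N]}H.$$

The second run thus reads at most $3\,\mathbb E_\theta[N]$ inputs on average, and the first reads $\mathbb E_\theta[N]$.

(c) *The score term.* By (A.3), $\big\|\sum_{i\le H}|d_i|\big\|_{2a}\le C_aH$ for every $a\ge1$. Hölder's inequality on each $E_k$ bounds the second moment of the score term by

$$C\sum_kH^{2\gamma+2-\alpha(1-1/a)},$$

which is finite for large $a$.

*The surface term.* The change of measure in (a) gives

$$\int_T\mathbb E[R^2]\,d\theta\le C\sum_k(k+1)^3H^{2\gamma+1}\sum_{i\le H}\nu_i\big[Q^{-1};\,E_k,\,N\ge i\big]. \tag{13}$$

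Let $\sigma$ be the minimum of $1/(2H)$ and the numbers $\delta(U_j)$ with $j\le N$, $j\ne i$. The density $\omega$ is bounded below, so $Q$ is bounded below by a positive constant. If $\sigma<1/(2H)$, we also have $Q\ge\omega(\sigma)/H$. In both cases,

$$Q^{-1}\le CH\sigma\log^2(1/\sigma). \tag{14}$$

We claim that, for $0<\varepsilon\le1/(2H)$,

$$\sum_{i\le H}\nu_i\big(E_k,\ N\ge i,\ \sigma\ge\varepsilon\big)\le C\,\varepsilon^{-1}\log^K(1/\varepsilon)\,H^{-\alpha}. \tag{15}$$

*Proof of the claim.* Take a compact interval $T'\subset\Theta$ that contains $T$ in its interior, and use the layers of Lemma 2 for $T'$. Put $\varepsilon':=c\,\varepsilon/\log^K(1/\varepsilon)$, where $c>0$ is a small constant. Fix $i\le n$ with $H/2<n\le H$, and consider a path with $N=n$ and $\sigma\ge\varepsilon$.

For $j\le n$ with $j\ne i$, define $u_j(t)$ by $g_j(u_j(t);t)=Z_j$, so that $u_j(\theta)=U_j$. Implicit differentiation gives

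$$u_j'(t)=-r_j(u_j(t);t),\qquad\partial_t\log f_j(Z_j;t)=d_j(u_j(t);t).$$

Since $r_j$ is bounded, a small enough $c$ ensures that $\delta(u_j(t))\ge\varepsilon/2>C_0\varepsilon'$ whenever $|t-\theta|\le\varepsilon'$. Thus $Z_j\notin\Lambda_j(\theta',\varepsilon')$ whenever $|\theta'-\theta|\le\varepsilon'$. By (A.3) and $n\varepsilon\le1/2$, we also have

$$\prod_{j\le n,\ j\ne i}\frac{f_j(Z_j;\theta)}{f_j(Z_j;\theta')}\le\exp\big(Cn\varepsilon'\log^K(2/\varepsilon)\big)\le C.$$

Let $\psi_{\theta'}$ be the indicator that $N=n$ and $Z_j\notin\Lambda_j(\theta',\varepsilon')$ for all $j\le n$ with $j\ne i$. We have shown that

$$\mathbb P^{i,b}_\theta(N=n,\ \sigma\ge\varepsilon)\le C\,\mathbb E_{\theta'}\big[\psi_{\theta'}\mid Z_i=g_i(b;\theta)\big].$$

Lemma 2, applied with $\varepsilon'$, now bounds $\nu_i(N=n,\ \sigma\ge\varepsilon)$ by

$$\frac C{\varepsilon'}\int_{T'}\mathbb P_{\theta'}\big(N=n,\ i\text{ is the only index }j\le n\text{ with }Z_j\in\Lambda_j(\theta',\varepsilon')\big)\,d\theta'.$$

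These events are disjoint over the pairs $(n,i)$, and all lie in $E_k$. Since $\mathbb P_{\theta'}(E_k)\le CH^{-\alpha}$, summation proves (15).

*Summation.* Split the inner sum in (13) according to $2^{-l-1}<\sigma\le2^{-l}$, where $l\ge k+1$. By (14) and (15), the ranges with $l\le(2\gamma+3)(k+1)$ contribute at most

$$C(k+1)^{K+3}H^{1-\alpha}.$$

For larger $l$, use (14) and the total mass bound $\sum_i\nu_i(N\ge i)\le C\sum_ip(i)<\infty$. These ranges contribute at most

$$CH\sum_{l>(2\gamma+3)(k+1)}2^{-l}l^2\le C(k+1)^2H^{-2\gamma-2}.$$

Substituting into (13) gives

$$\int_T\mathbb E[R^2]\,d\theta\le C\sum_k(k+1)^{K+6}\big(2^{k(2\gamma+2-\alpha)}+2^{-k}\big)<\infty.\qquad∎$$

### Proof of Theorem 4

Let $t:=\lfloor(2B)^{1/\alpha}\rfloor\ge2$, and divide $(0,1)$ into $2B$ cells of equal length. Consider the profile

$$a(x):=\frac{t^{\gamma+1}}{2B}(1-x)_+^{t-1},$$

and take $\eta$ small enough for Lemma 3(a).

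Model $0$ has $N=1$ and $\varphi=0$. For $1\le l\le2B$, model $l$ agrees with model $0$ unless $\xi$ lies in cell $l$. In that case,

$$N=t,\qquad\varphi=t^\gamma\,w^\eta\Big(\min_{i\le t}Z_i\Big).$$

All these models satisfy (1), since $1/(2B)\le t^{-\alpha}$. For $l\ge1$ the expectation is $J_l=A^\eta$, so

$$|J_l'(\theta)|\ge \frac{t^{\gamma+1}}{8B}\quad\text{for almost every }\theta.$$

Fix $\theta$, and run the algorithm on all the models with the same internal randomness. Denote its outputs by $\widehat D_l$. Let $F_l$ be the event that the run on model $0$ makes no evaluation with $\xi$ in cell $l$. At least $B$ of the $2B$ events $F_l$ occur.

On $F_l$, the runs on models $0$ and $l$ receive identical answers, so $\widehat D_l=\widehat D_0$. Therefore

$$|\widehat D_0|+|\widehat D_l-J_l'(\theta)|\ge|J_l'(\theta)|\,\mathbf 1_{F_l}.$$

Take expectations, average over $l$, and integrate over $\theta\in(0,1)$. Some model then has integrated mean absolute error at least $t^{\gamma+1}/(32B)$. Since $t\ge(2B)^{1/\alpha}/2$, this is at least $c\,B^{-1+(\gamma+1)/\alpha}$. ∎
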